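# The Price of an Unknown Configuration in Kronecker Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kronecker matrix completion recovers a matrix that has low Kronecker rank under an unknown configuration. The existing guarantee covers rank one and assumes a representation gap, which keeps the matrix away from every other configuration. We determine how far recovery of the entries is possible without this assumption.

Consider $P\times Q$ Kronecker products whose factors have at least $L$ entries each, and whose entries are bounded away from zero and infinity. If $P$ and $Q$ have bounded prime factors, the minimax observing rate for exact recovery is of order $\min\{1,(\kappa+\log PQ)/L\}$. Here $\kappa$ is the largest number such that $P$ or $Q$ has two coprime divisors of at least that size. We also find the minimax entrywise error under noise, and the exact recovery threshold for arbitrary $P,Q$ up to a logarithm.

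At Kronecker rank two, exact recovery from a vanishing fraction of the entries is impossible, even for dyadic sizes. Two incoherent, well conditioned matrices of different configurations can differ in a single, arbitrarily prescribed entry. For prime power sizes we characterize the candidate sets that avoid this obstruction at every fixed rank.

## 1 Introduction

A large matrix of low rank can be recovered from a small fraction of its entries, provided its singular vectors are spread out. Two versions of the problem are well understood. Without noise, the observing rate must be large enough to visit every row and column several times (Candès and Tao, 2010), and this essentially suffices (Chen, 2015; Hariri, 2026). With noise, each individual entry can be estimated much more accurately than it is observed (Abbe et al., 2020; Chen et al., 2020).

Cai, Chen and Xiao (2019), henceforth CCX, proposed to replace low rank by low Kronecker rank, or K-rank. Once the dimensions of the Kronecker factors are fixed, the rearrangement of Van Loan and Pitsianis (1993) turns this into ordinary matrix completion. The new difficulty is that these dimensions, called the configuration, are unknown.

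Write $N=PQ$. CCX search over the configurations in which both factors have at least $L=N^{1/4+\delta}$ entries. For K-rank one and bounded incoherence, they prove consistent selection at observing rates $\tau\gg N^{-2\delta}\log N$. They then complete the matrix under the selected configuration. As in the fully observed theory (Cai, Chen and Xiao, 2022), they assume a *representation gap*: no other configuration approximates the matrix too well.

One might expect the gap to matter only for naming the configuration, since a competitor that fits almost perfectly should complete the matrix almost as well. Theory for generic linear measurements supports this expectation. There the cost of recovery is governed by dimension, so a finite union of models costs about as much as its largest member (Lu and Do, 2008; Riegler et al., 2023). For sampled entries, Chen, Lu and Zhang (2022) study the related task of finding the ordering of a tensor train. We know of no earlier result on what an unknown configuration costs when the entries themselves are the target.

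In this article we determine that cost.

1. At K-rank one it depends on the arithmetic of $P$ and $Q$. For prime powers there is no loss, and the threshold is $N^{-1/4-\delta}\log N$. For the worst square sizes it is $N^{-\delta}$ up to a logarithm, which exceeds the rate assumed by CCX. The exponent $1/4$ in their candidate set is exactly the boundary for completing square matrices of all sizes from a vanishing fraction of the entries.
2. At K-rank two a constant fraction of all entries is needed, already for two neighboring dyadic configurations.
3. For prime power sizes, a candidate set is harmless at every fixed K-rank if and only if no two of its members cross.

Section 2 states the problem and Section 3 describes the estimator. Section 4 treats K-rank one and Section 5 treats higher K-ranks. Section 6 gives examples and Section 7 concludes. Proofs are in the Appendix.

**Notation:** $\|\cdot\|_F$, $\|\cdot\|_S$ and $\|\cdot\|_{\max}$ are the Frobenius norm, the spectral norm and the largest absolute entry. The root mean square of an array is $\operatorname{rms}(\cdot)$. Rows and columns of $P\times Q$ matrices are numbered from zero. An *$a$-interval* is a set $\{ka,\dots,ka+a-1\}$ with $k$ an integer.

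## 2 Low K-rank Completion with an Unknown Configuration

### 2.1 K-rank and the entrywise error

A configuration is a pair $c=(p,q)$ with $p\mid P$ and $q\mid Q$. It cuts a $P\times Q$ matrix $X$ into $pq$ blocks of size $a\times b$, where $a=P/p$ and $b=Q/q$. Let $\mathcal R_c[X]$ be the $pq\times ab$ matrix whose rows are the vectorized blocks. Its rank is the K-rank of $X$ under $c$. In particular, K-rank one means $X=A\otimes B\neq0$ with $A$ of size $p\times q$.

The candidate set is
$$\mathcal C_\delta=\{c:\ pq\ge L,\ ab\ge L\},\qquad L=N^{1/4+\delta},$$
and is assumed nonempty. CCX take $0<\delta<1/4$. We allow any fixed $\delta\in(-1/4,1/4)$.

Let $Y=X+\sigma E$, where $E$ has IID standard Gaussian entries and $\sigma\ge0$. A *$(\tau,\sigma)$-sample* consists of a random set $\Omega$, containing each position independently with probability $\tau$, and the entries of $Y$ on $\Omega$. This is the model of CCX multiplied by $\sqrt N$. We write $P_\Omega$ for the map that sets the entries outside $\Omega$ to zero.

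For a class $\mathcal X$ of matrices, the minimax entrywise error is
$$\mathcal E(\mathcal X)=\inf\Big\{\epsilon:\ \text{some estimator has }\ \inf_{X\in\mathcal X}\mathbb P\big[\|\hat X-X\|_{\max}\le\epsilon\big]\ge0.9\Big\}.$$
The estimator may know $\tau$, $\sigma$ and $\mathcal X$. Whenever we prove $\mathcal E=0$, our estimator equals $X$ with probability at least $0.9$.

### 2.2 Connection to minimum distance

If two members of $\mathcal X$ differ in only $m$ entries, they cannot be distinguished at $\tau\ll1/m$. For upper bounds under noise we need a stable version of this minimum distance.

**Definition 1 (Separation).** A class is *$(m,\rho)$-separated* if, for any two distinct members $X$ and $X'$, at least $m$ entries of $X-X'$ have absolute value at least $\|X-X'\|_{\max}/\rho$.

Under one configuration, incoherence gives separation with $m$ of order $L$. Our main task is to find the separation between different configurations.

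**Definition 2 (Signal classes).** Fix $\mu\ge3$.

* $\mathcal F(c)$ consists of the matrices of K-rank one under $c$ with $1/\mu\le|X_{ij}|\le\mu$ for all $i,j$.
* $\mathcal I_r(c)$ consists of the matrices of K-rank $r$ under $c$ whose compact SVD $\mathcal R_c[X]=U\Sigma V^T$ has the following properties. The singular values lie in $[\sqrt N/\mu,\ \mu\sqrt N]$. The rows of $U$ have norm at most $\mu/\sqrt{pq}$, and the rows of $V$ have norm at most $\mu/\sqrt{ab}$.

For a set $\mathcal S$ of configurations, $\mathcal F(\mathcal S)$ and $\mathcal I_r(\mathcal S)$ are the corresponding unions.

The class $\mathcal I_1$ is that of CCX with bounded incoherence and signal strength. The class $\mathcal F$ also has bounded incoherence, and it further excludes entries near zero.

## 3 Methodology

We reverse the two steps of CCX. The matrix is first completed under every candidate. The completions are then compared on the positions where they disagree most.

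A standard randomization turns one $(\tau,\sigma)$-sample into four independent $(\tau/4,2\sigma)$-samples. Thin $\Omega$ to the rate $1-(1-\tau/4)^4$. Then draw four sets from the law of four independent Bernoulli$(\tau/4)$ sets, conditioned to have this union. On the $k$-th set report $Y+2\sigma(W_k-\bar W)$, where $W_1,\dots,W_4$ are independent standard Gaussian matrices with average $\bar W$.

### 3.1 Estimation

For each $c\in\mathcal C_\delta$, work with the rearranged matrices and proceed as follows.

1. From the first sample, compute a least squares fit $\hat u\hat v^T$ over $\mathcal R_c[\mathcal F(c)]$. Scale it so that the first coordinate of $\hat v$ is one.
2. From the second sample, let $\tilde u_i$ be a median of the observed ratios $Y_{ij}/\hat v_j$ in row $i$. Let $\tilde v_j$ be a median of the observed ratios $Y_{ij}/\hat u_i$ in column $j$. An empty median is set to one.
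3. Let $Z_c$ be a member of $\mathcal F(c)$ nearest to $\mathcal R_c^{-1}[\tilde u\tilde v^T]$ in $\|\cdot\|_{\max}$.

We make no claim about the running time of the first step.

### 3.2 Configuration Determination

Suppose $Z_1,\dots,Z_n$ belong to an $(m,\rho)$-separated class. For each pair with $Z_k\ne Z_l$, let $T_{kl}$ be the set of positions where $|Z_k-Z_l|\ge\|Z_k-Z_l\|_{\max}/\rho$. Using a fresh sample, define
$$\varphi_{kl}(M)=\frac1{|T_{kl}\cap\Omega|}\sum_{x\in T_{kl}\cap\Omega}\operatorname{sign}(Z_k-Z_l)_x\,M_x,$$
with value zero if the intersection is empty. Select the candidate with index
$$\hat s\in\arg\min_s\ \max_{k,l}\,|\varphi_{kl}(Y-Z_s)|.\tag{1}$$
This is a minimum distance rule in the spirit of Yatracos (1985).

We apply (1) twice. The third sample selects a winner within each of a bounded number of groups of configurations, specified in Appendix A. The fourth sample selects among the winners. Using two rounds avoids a factor $\log|\mathcal C_\delta|$.

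## 4 Theoretical Analysis

### 4.1 Assumptions

The parameters $\mu,\delta,r$, and $t$ below, are fixed. Constants $C,C_1,\dots$, including those implicit in $\asymp$ and $O(\cdot)$, depend only on them. Throughout, $N$ exceeds such a constant. No representation gap is assumed.

**Assumption 1 (Bounded prime factors).** Every prime factor of $PQ$ is at most $t$.

This assumption gives the dimensions many divisors, as Kronecker methods require. It is used only in Theorem 1.

**Definition 3 (Coprime balance).** For a positive integer $n$, let
$$\kappa(n)=\max\{\min(\alpha,\alpha'):\ \alpha\mid n,\ \alpha'\mid n,\ \gcd(\alpha,\alpha')=1\},$$
and put $\kappa=\max\{\kappa(P),\kappa(Q)\}$. For configurations with blocks $a\times b$ and $a'\times b'$, let
$$\kappa(c,c')=\max\left\{\frac{\min(a,a')}{\gcd(a,a')},\ \frac{\min(b,b')}{\gcd(b,b')}\right\}.$$

We have $\kappa(c,c')\le\kappa$ and $\kappa(n)\le\sqrt n$. For prime powers, $\kappa(n)=1$.

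### 4.2 Limits of recovery at K-rank one

The basic obstruction is simple. The boundaries of two block grids can pass very close to each other. If a matrix of ones is negated up to one boundary or up to the other, the two results differ only on a thin strip. The next lemma shows that no other pair of Kronecker products is much harder to distinguish.

**Lemma 1 (Separation across configurations).** For any $P,Q$ and any $c,c'\in\mathcal C_\delta$, the class $\mathcal F(c)\cup\mathcal F(c')$ is $\big(L/(24\kappa(c,c')),\,C\big)$-separated.

**Theorem 1 (Minimax rate).** Under Assumption 1, put
$$\tau_*=\frac{\kappa+\log N}{N^{1/4+\delta}}.$$
There is a constant $C$ such that, for every $\sigma\ge0$:

(i) If $C\tau_*\le\tau\le1$, then $\ \mathcal E(\mathcal F(\mathcal C_\delta))\asymp\min\{1,\ \sigma\sqrt{\tau_*/\tau}\}$.

(ii) If $\tau\le\min\{1,\tau_*\}/C$, then $\ \mathcal E(\mathcal F(\mathcal C_\delta))\ge1$. This holds already for matrices with entries $\pm1$.

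**Remark:** For the hardest *known* configuration, the proof gives the same statement with $\kappa$ deleted. Not knowing the configuration therefore multiplies the required sample size by a factor of order $1+\kappa/\log N$.

**Remark:** We prove our own bound for a known configuration and do not use Theorem 3 of CCX. In our scale, the noise term printed there gives a squared Frobenius error $O(\sigma^2N^{-2\delta}\log N/\tau)$. This is too small, since estimating $A$ with $B$ known already costs order $\sigma^2pq/\tau$.

For arbitrary dimensions the threshold has a geometric description. Let $\Gamma$ be the smallest nonzero value of $|\mathcal U\triangle\,\mathcal U'|$, where $\mathcal U$ and $\mathcal U'$ are possibly empty unions of blocks of some $c$ and $c'$ in $\mathcal C_\delta$.

**Theorem 2 (Arbitrary dimensions).** Let $P,Q$ be arbitrary and $\sigma=0$. Then
$$\mathcal E(\mathcal F(\mathcal C_\delta))\ge1\ \text{ if }\ \tau\le\frac1{2\Gamma},\qquad \mathcal E(\mathcal F(\mathcal C_\delta))=0\ \text{ if }\ \tau\ge\frac{C\log N}{\Gamma}.$$
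Moreover, $\Gamma\ge L/(24\kappa)$.

**Remark:** For $P=Q$ we have $\kappa\le N^{1/4}$. Hence, for $\delta>0$, the vanishing rate $CN^{-\delta}\log N$ suffices for every square size. In the other direction, let $P=Q=2^i3^j$ with $2^i<3^j<2^{i+1}$. Then $\kappa\asymp N^{1/4}$, and by Theorem 1 a constant fraction of the entries is necessary when $\delta\le0$. Thus the exponent $1/4$, which CCX introduced to control aspect ratios, cannot be lowered for this problem.

**Remark:** The hard matrices have incoherence coefficient one. For the sizes just described and $\delta>0$, recovery fails throughout $N^{-2\delta}\log N\ll\tau\ll N^{-\delta}$, where Assumptions 1–3 of CCX hold. Their gap condition therefore cannot simply be deleted. Their consistency theorem is not contradicted, because the hard matrices have gap at most $4\Gamma/N$. The two matrices of a hard pair are close in relative Frobenius norm, so the obstruction concerns exact and entrywise recovery.

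## 5 Higher K-ranks

### 5.1 A single ambiguous entry

CCX expect their analysis to carry over to higher K-ranks, and they ask for a procedure that selects configuration and K-rank together. Without a gap, the picture changes completely at K-rank two.

**Theorem 3 (K-rank two).** Let $c=(2p,q)$ and $c'=(p,2q)$ be configurations with $N\ge8pq$. For every position $x$ and every $\theta\in(0,1]$ there are $X\in\mathcal I_2(c)$ and $X'\in\mathcal I_2(c')$ such that
$$X_x=\theta,\qquad X'_x=-\theta,\qquad X_y=X'_y\ \text{ for all }y\ne x.$$
Consequently $\mathcal E(\mathcal I_2(\{c,c'\}))$ is at least $1$ whenever $\tau<0.8$, and at least $\min\{1,\sigma/2\}$ even when $\tau=1$.

For dyadic $P,Q\ge2$, the set $\mathcal C_\delta$ contains such a pair. The configurations $(2^5,2^4)$ and $(2^4,2^5)$ in the simulations of CCX are one.

**Remark:** Since $x$ is arbitrary, no nonadaptive design helps. Exact recovery with probability $1-\epsilon$ requires every position to be observed with probability at least $1-2\epsilon$.

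Adaptive sampling does help. Without noise, suppose the completion under the true configuration is exact. Querying a position at which two surviving completions disagree eliminates at least one of them. At most $|\mathcal C_\delta|-1$ further entries therefore identify $X$.

### 5.2 Which candidate sets are harmless

Let $P$ and $Q$ be prime powers, and expand each of the two indices in its prime base. A configuration declares the leading digits of each index *coarse* and the remaining digits *fine*. Two configurations $c,c'$ divide the digits into four groups: coarse for both, coarse only for $c$, coarse only for $c'$, and fine for both.

Denote the values of these groups by $i,j,k,l$, and their numbers of possible values by $n_1,n_2,n_3,n_4$. Then
$$\mathcal R_c\text{ has rows }(i,j)\text{ and columns }(k,l),\qquad \mathcal R_{c'}\text{ has rows }(i,k)\text{ and columns }(j,l).\tag{2}$$
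We say that $c$ and $c'$ *cross* if all four groups are nonempty.

**Theorem 4 (Prime powers).** Let $P,Q$ be prime powers and $\mathcal S\subset\mathcal C_\delta$.

(i) Suppose that $r=1$, or that no two members of $\mathcal S$ cross. Suppose also that for each $c\in\mathcal S$, some estimator based on a $(\tau/4,2\sigma)$-sample has entrywise error at most $\epsilon$ with probability at least $0.95$, uniformly on $\mathcal I_r(c)$. If $\tau L\ge C\log\log N$, then
$$\mathcal E(\mathcal I_r(\mathcal S))\le C\left(\epsilon+\sigma\sqrt{\frac{\log\log N}{\tau L}}\right).$$

(ii) Suppose that $c,c'\in\mathcal S$ cross and that $\mu$ exceeds an absolute constant. For every position there are $X\in\mathcal I_4(c)$ and $X'\in\mathcal I_4(c')$ that differ by $4$ there and agree elsewhere. Hence $\mathcal E(\mathcal I_4(\mathcal S))\ge2$ whenever $\tau<0.8$.

**Remark:** By Theorem 2 of Hariri (2026), a fixed $d_1\times d_2$ matrix of bounded rank and incoherence, with $d_1\le d_2$, is recovered from a noiseless sample with probability at least $1-d_2^{-10}$ once $\tau\ge C\log(2d_2)/d_1$. Part (i) then gives exact recovery at $\tau\ge CN^{-1/4-\delta}\log N$. For $r=1$ this covers the full candidate set and allows zero entries. It removes the gap assumption and lowers the observing rate of CCX by a factor $N^{1/4-\delta}$.

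## 6 Examples

For square matrices, Theorem 1 gives the following thresholds.

| $P=Q$ | $\kappa$ | Order of $\tau_*$ |
|---|---|---|
| $2^M$ or $3\cdot2^M$ | at most $3$ | $N^{-1/4-\delta}\log N$ |
| $10^M$ | $2^M$ | $N^{-0.0994\ldots-\delta}$ |
| $6^M$ | $2^M$ | $N^{-0.0565\ldots-\delta}$ |
| $2^i3^j$ with $2^i<3^j<2^{i+1}$ | $2^i$ | $N^{-\delta}$ |

The obstruction appears at ordinary sizes. For $P=Q=600$, the set $\mathcal C_{0.05}$ contains the block sizes $24\times2$ and $25\times2$. Negating the first block of a matrix of ones under each of them gives two Kronecker products that differ in two entries.

The mechanism of Theorem 3 is visible in
$$\begin{pmatrix}0&1&?&0\\0&0&0&-1\\0&1&1&0\\0&0&0&1\end{pmatrix}.$$
K-rank two under $(4,1)$, which is ordinary rank two, forces the missing entry to be $1$. K-rank two under $(2,2)$ forces it to be $-1$. The theorem shows that this conflict persists at one entry of an arbitrarily large matrix, while incoherence and condition number stay bounded.

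## 7 Conclusion

For recovery of the entries at K-rank one, the representation gap can be removed at no cost when the dimensions are prime powers. For other dimensions the cost is set by how closely two block grids approach each other, and it can be polynomial in the size of the matrix. At K-rank two, removing the gap forces a constant observing rate.

Two questions remain. The upper bounds in Theorems 1 and 2 assume entries bounded away from zero, and we have removed this assumption only for prime powers. We also do not know whether K-rank four is the smallest possible in Theorem 4(ii).

# Appendix

We use the following testing bound throughout. Suppose every $X_k$, $k\ge1$, satisfies $\|X_k-X_0\|_{\max}\ge\theta$. Suppose also that the law of the sample under $X_0$ is at total variation distance less than $0.8$ from a mixture of its laws under the $X_k$. Then any class containing these matrices has $\mathcal E\ge\theta/2$. Otherwise the event $\|\hat X-X_0\|_{\max}<\theta/2$ would have probability at least $0.9$ under $X_0$ and at most $0.1$ under the mixture.

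## A Proof of Theorem 1

We begin with Lemma 1 and two further lemmas. They use only that $pq\ge L$ and $ab\ge L$ for the configurations involved.

**Proof of Lemma 1.** It suffices to treat $X\in\mathcal F(c)$ and $X'\in\mathcal F(c')$, since $c=c'$ is allowed and $\kappa(c,c)=1$.

Identify the multiplicative group $\mathbb R\setminus\{0\}$ with the additive group $\mathbb R\times\mathbb Z_2$ through $y\mapsto(\log|y|,\mathbf 1\{y<0\})$. Give it the subadditive norm $|(s,e)|=|s|+\mathbf 1\{e\neq0\}$. Let $F$ be the image of the entrywise ratio $X/X'$. The bounds on the entries give $|F(x)|\asymp|X_x-X'_x|$.

Identify positions with $\mathbb Z_P\times\mathbb Z_Q$. Let $\Lambda=a\mathbb Z_P\times b\mathbb Z_Q$, a subgroup of size $pq\ge L$, and define $\Lambda'$ likewise. Then
$$F=f+w+f'+w',$$
where $f$ is constant on the blocks of $c$, the function $w$ is $\Lambda$-periodic, and $f',w'$ have the same properties for $c'$. Put $g=\gcd(a,a')$ and $h=\gcd(b,b')$. Fix $\eta\ge0$ and let $S=\{x:|F(x)|>\eta\}$.

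*Step 1: local identities.* We claim that if $|S|<L/24$, then
$$|F(i,j)-F(i',j)|\le12\eta\tag{A.1}$$
whenever $i,i'$ share both an $a$-interval and an $a'$-interval, and
$$|F(i,j)-F(i',j)-F(i,j')+F(i',j')|\le48\eta\tag{A.2}$$
whenever $i,i'$ share an $a'$-interval and $j,j'$ share a $b$-interval. By symmetry, the same then holds with rows and columns exchanged, or with $c$ and $c'$ exchanged. The argument is a self-correction in the style of Blum, Luby and Rubinfeld (1993).

Call two rows $i\le i'$ in a common $a$-interval *$a$-close* if
$$d:=\lfloor i'/g\rfloor-\lfloor i/g\rfloor\le a/(2g).$$
Modulo $a$, a uniform element of $\Lambda'$ shifts the rows by a uniform multiple of $g$. After this shift an $a$-close pair still shares an $a$-interval with probability at least $1-dg/a\ge1/2$. A further shift by an element of $\Lambda$ preserves this property. Define closeness for $a',b,b'$ in the same way, using $h$ for columns.

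Any pair in a common $a$-interval has $d\le a/g-1$. Inserting a row that divides $d$ as evenly as possible therefore splits it into two $a$-close pairs. The inserted row can be the same for $a$ and $a'$. So it suffices to prove (A.1) and (A.2) for close pairs, with the bounds $6\eta$ and $12\eta$.

Let $\partial F(z)$ be the signed sum in question with all its points shifted by $z$. By closeness, there is $T'\subset\Lambda'$ with $0\in T'$ and $|T'|\ge L/2$ such that $\partial f(z+z')=0$ for all $z\in\Lambda$ and $z'\in T'$. In (A.1) this comes from the pair of rows, and in (A.2) from the pair of columns. There is a corresponding set $T\subset\Lambda$ for $f'$, coming from the pair of rows.

For $(z,z')\in T\times T'$ we thus have $\partial F(z+z')=\partial w(z')+\partial w'(z)$, and hence
$$\partial F(0)=\partial F(z)+\partial F(z')-\partial F(z+z').$$
Choose $z\in T$ and $z'\in T'$ independently and uniformly. The right side involves six values of $F$ for (A.1) and twelve for (A.2). Each is taken at a point that lies in $S$ with probability at most $2|S|/L<1/12$. Some choice therefore avoids $S$ altogether, which proves the claim.

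*Step 2: propagation.* Now suppose $|S|<L/(24\kappa(c,c'))$. Both $\min(a,a')\max(b,b')$ and $\max(a,a')\min(b,b')$ are at least $L$. Hence
$$g\max(b,b')>2|S|,\qquad h\max(a,a')>2|S|.$$

Exchanging $c$ and $c'$ if necessary, assume $b\ge b'$. Let $i,i'$ share an $a'$-interval and let $j$ be any column. Choose $i_1$ and $i_1'$ uniformly in the $g$-intervals of $i$ and $i'$, and choose $j_1$ uniformly in the $b$-interval of $j$. Since $gb>2|S|$, some choice has both $(i_1,j_1)$ and $(i_1',j_1)$ outside $S$.

By (A.1), $|F(i,j_1)|$ and $|F(i',j_1)|$ are then at most $13\eta$. By (A.2),
$$|F(i,j)-F(i',j)|\le74\eta.$$
The transposed argument gives $|F(i,j)-F(i,j')|\le74\eta$ for every row $i$. It applies to $j,j'$ in a common $b'$-interval if $a\ge a'$, and in a common $b$-interval otherwise.

Thus $F$ oscillates by at most $148\eta$ on each tile of a tiling by $a'\times b'$ or $a'\times b$ rectangles. Every tile has at least $L>|S|$ points, so $|F|\le149\eta$ everywhere.

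For $X\ne X'$, take $\eta=\max|F|/150$. The last conclusion then fails, so $|S|\ge L/(24\kappa(c,c'))$. ∎

**Lemma 2 (Known configuration).** If $X\in\mathcal F(c)$ and $\tau L\ge C\log N$, then with probability at least $0.99$,
$$\|Z_c-X\|_{\max}\le C\sigma\sqrt{\log N/(\tau L)}.$$

**Proof.** Rename the parameters of the split samples $\tau$ and $\sigma$, and put $\nu=\sqrt{\log N/(\tau L)}$. The matrix $M=\mathcal R_c[X]=uv^T$ has size $d_1\times d_2$ with $L\le d_1,d_2\le N/L$. Write $\hat M=\hat u\hat v^T$.

Let $i_0$ be a row on which $\operatorname{rms}(\hat M-M)$ is smallest, and scale $u,v$ so that $u_{i_0}=\hat u_{i_0}$. All coordinates of $u,v,\hat u,\hat v$ then have absolute values in $[\mu^{-3},\mu^3]$. Moreover,
$$\hat M_{ij}-M_{ij}=u_i\hat v_j\,(\hat u_i/u_i-v_j/\hat v_j).\tag{A.3}$$

The orthogonal projection onto the space of matrices of the form $(s_i-s'_j)$ has diagonal entries at most $1/d_1+1/d_2\le2/L$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), with probability at least $1-Ne^{-\tau L/16}$, every $H$ in this space satisfies $\|P_\Omega H\|_F^2\ge\tau\|H\|_F^2/2$. On this event, (A.3) gives
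$$\tau\|\hat M-M\|_F^2\le C\|P_\Omega(\hat M-M)\|_F^2.$$

With probability $1-O(1/N)$, every row and column has at most $2\tau N/L$ observations. Given such an $\Omega$, the Gaussian series bound (Tropp, 2012, Theorem 1.5) gives
$$\mathbb P[\|P_\Omega E\|_S\ge y]\le(d_1+d_2)\,e^{-y^2L/(4\tau N)}.$$
So $\|P_\Omega E\|_S\le C\tau\nu\sqrt N$ with probability $1-O(1/N)$. Since $\hat M$ is a least squares fit and $\hat M-M$ has rank at most two,
$$\|P_\Omega(\hat M-M)\|_F^2\le2\sqrt2\,\sigma\|P_\Omega E\|_S\|\hat M-M\|_F.$$
It follows that $\operatorname{rms}(\hat M-M)\le C\sigma\nu$. Row $i_0$ gives $\operatorname{rms}(\hat v-v)\le C\sigma\nu$. The identity $\hat M-M=(\hat u-u)\hat v^T+u(\hat v-v)^T$ then gives $\operatorname{rms}(\hat u-u)\le C\sigma\nu$.

Condition on the first sample. If $\sigma=0$, the medians are exact as soon as every row and column is observed, which has probability $1-O(1/N)$.

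Suppose $\sigma>0$. In row $i$ of the second sample,
$$Y_{ij}/\hat v_j-u_i=\beta_j+\sigma E_{ij}/\hat v_j,\qquad \operatorname{rms}(\beta)\le C\sigma\nu.$$
For $0<y\le1$, this quantity exceeds $\sigma y$ with probability at most $1/2-y/C+C|\beta_j|/\sigma$. Take $y=C_1\nu$ with $C_1$ large. The assumption on $\tau$ ensures $y\le1$.

Consider the sum, over the observed $j$, of $\mathbf 1\{Y_{ij}/\hat v_j-u_i>\sigma y\}-1/2$. Its mean is at most $-\tau d_2y/(2C)$ and its variance is at most $\tau d_2/4$. By Bernstein's inequality it is negative except with probability $\exp(-\tau d_2y^2/C_2)\le N^{-2}$, where $C_2$ does not depend on $C_1$. When it is negative, $\tilde u_i\le u_i+\sigma y$.

The lower tail and the columns are treated in the same way. With probability $1-O(1/N)$, all coordinates of $\tilde u-u$ and $\tilde v-v$ are therefore at most $\sigma y$ in absolute value. If $\sigma y\le1$, the entrywise error of $\tilde u\tilde v^T$ is $O(\sigma y)$, and the projection onto $\mathcal F(c)$ at most doubles it. If $\sigma y>1$, use $\|Z_c-X\|_{\max}\le2\mu$. ∎

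**Lemma 3 (Selection).** Let $Z_1,\dots,Z_n$ be fixed members of an $(m,\rho)$-separated class, with $\rho\ge1$. If $\tau m\ge C\log(2n)$, then with probability at least $0.99$ the rule (1) satisfies
$$\|Z_{\hat s}-X\|_{\max}\le C\rho\left(\min_s\|Z_s-X\|_{\max}+\sigma\sqrt{\frac{\log(2n)}{\tau m}}\right).$$

**Proof.** By the Chernoff and Gaussian tail bounds, with probability at least $0.99$ all pairs satisfy $|T_{kl}\cap\Omega|\ge\tau m/2$ and
$$|\varphi_{kl}(\sigma E)|\le\nu:=C\sigma\sqrt{\log(2n)/(\tau m)}.$$
Let $Z_s$ attain the minimum error $\epsilon$. Its criterion in (1) is at most $\epsilon+\nu$, and hence so is that of $Z_{\hat s}$. If the two matrices differ, then
$$\|Z_s-Z_{\hat s}\|_{\max}/\rho\le\varphi_{s\hat s}(Z_s-Z_{\hat s})\le2(\epsilon+\nu).$$
The triangle inequality finishes the proof. ∎

**Upper bound in (i).** We first define the groups. Let $\ell_0$ be the prime contributing the largest prime power to $P$. Every power of another prime that divides $P$ is at most $\kappa$. For a divisor $a$ of $P$, let $a_\ell$ be its $\ell$-part, and record the numbers
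$$\lfloor2t\log a_\ell/\log\kappa\rfloor\in\{0,\dots,2t\}\qquad\text{for the primes }\ell\mid P,\ \ell\ne\ell_0.$$
The record is empty if $P$ is one or a prime power.

Suppose $a$ and $a'$ have the same record, and let $g=\gcd(a,a')$. One of the coprime numbers $a/g$ and $a'/g$ is not divisible by $\ell_0$. That number is a product of at most $t$ factors, each at most $\kappa^{1/(2t)}$. Hence $\min(a,a')/g\le\sqrt\kappa$.

Define records for the divisors of $Q$ in the same way, and group the configurations by the records of $a$ and $b$. There are at most $(2t+1)^{2t}$ groups, and $\kappa(c,c')\le\sqrt\kappa$ within each. Also $|\mathcal C_\delta|\le(1+\log_2N)^{2t}$, so
$$\sqrt\kappa\,\log(2|\mathcal C_\delta|)\le C\sqrt{\kappa\log N}\le C(\kappa+\log N).$$

By Lemma 2, the fit under a true configuration has error $O(\sigma\sqrt{\tau_*/\tau})$. By Lemmas 1 and 3 with $m=L/(24\sqrt\kappa)$, so does the winner of its group. By the same lemmas with $m=L/(24\kappa)$ and bounded $n$, so does the final winner. The total failure probability is at most $0.03$. The error never exceeds $2\mu$, which accounts for the minimum with one.

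**Lower bounds: the term $\kappa$.** Suppose the prime factors of $n$ are at most $t$ and $1\le y\le n$. Then $n$ has a divisor in $[y,ty)$, found by multiplying in one prime at a time. We may also assume $N\ge t^2L^2$.

Say $\kappa=\kappa(P)$, and put $k=\min(\kappa,L)$. Then $P$ has coprime divisors $\alpha,\alpha'\in[k,tk)$. Since $N/(\alpha\alpha')\ge L/k\ge1$, the integer $N/(\alpha\alpha')$ has a divisor in $[L/k,tL/k)$. Write this divisor as $gb$ with $g\mid P/(\alpha\alpha')$ and $b\mid Q$. The blocks $g\alpha\times b$ and $g\alpha'\times b$ have areas in $[L,t^2L)$, so both configurations lie in $\mathcal C_\delta$.

Choose integers $1\le e\le\alpha'$ and $0\le e'<\alpha$ with $e\alpha-e'\alpha'=1$. The sets
$$\mathcal U=[0,eg\alpha)\times[0,b),\qquad \mathcal U'=[0,e'g\alpha')\times[0,b)$$
are unions of blocks of the respective configurations. They differ in $m=gb<tL/k$ positions.

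Let $J$ be the matrix of ones. The matrices $J+\theta\mathbf 1_{\mathcal U}$ and $J+\theta\mathbf 1_{\mathcal U'}$ lie in $\mathcal F(\mathcal C_\delta)$ for $\theta\in[0,1]$ and for $\theta=-2$.

For $\theta=-2$, their sample laws are at total variation distance at most $\tau m$. So $\mathcal E\ge1$ if $\tau\le\min\{1,\kappa/L\}/(2t)$.

For $\sigma>0$, take $\theta=\min\{1,\sigma/\sqrt{\tau m}\}$. The Kullback–Leibler divergence is $\tau m\theta^2/(2\sigma^2)\le1/2$, so Pinsker's inequality gives $\mathcal E\ge\theta/2$. In case (i) we have $k=\kappa$, and therefore $\mathcal E\ge\min\{1,\sigma\sqrt{\kappa/(\tau L)}\}/C$.

**Lower bounds: the term $\log N$.** This part is the usual argument for a known configuration. Choose one with block area $s\in[L,tL)$. It has $n=N/s\ge\sqrt N$ blocks.

Give the blocks independent uniform signs. If $\tau\le1/2$ and $\tau s\le(\log n)/2$, then $(1-\tau)^s\ge1/n$, so some block is unobserved with probability at least $1-e^{-1}$. Its sign cannot be guessed. Every estimator thus has error at least one with probability at least $(1-e^{-1})/2>0.1$. Together with the bound for $\theta=-2$, this proves (ii).

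For (i) with $\sigma>0$, compare $J$ with the uniform mixture obtained by adding $\theta$ on one block, where
$$\theta^2=\min\{1,\ \sigma^2\log n/(4\tau s)\}\le\sigma^2.$$
The likelihood ratios of different blocks are independent under $J$. The $\chi^2$-divergence is therefore at most
$$n^{-1}\big(1-\tau+\tau e^{\theta^2/\sigma^2}\big)^s\le n^{-1}e^{2\tau s\theta^2/\sigma^2}\le n^{-1/2}.$$
Hence $\mathcal E\ge\theta/2$. The larger of the two lower bounds matches the upper bound in (i). ∎

## B Proof of Theorem 2

Take $\mathcal U,\mathcal U'$ attaining $\Gamma$. The matrices $J-2\mathbf 1_{\mathcal U}$ and $J-2\mathbf 1_{\mathcal U'}$ differ in exactly $\Gamma$ entries. The testing bound gives the first assertion, and Lemma 1 gives $\Gamma\ge L/(24\kappa)$.

The set $\mathcal C_\delta$ is invariant under $(p,q)\mapsto(a,b)$. We may therefore increase $L$ to the smallest block area without changing $\mathcal C_\delta$. After this change $\Gamma\le L$. We claim that distinct $X\in\mathcal F(c)$ and $X'\in\mathcal F(c')$ differ in at least $\Gamma/24$ entries.

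Use the notation of Lemma 1 with $\eta=0$, so that $S$ is the set where they differ. We may assume $|S|<L/24$. The differences in (A.1) and (A.2) then vanish.

Tile the matrix by rectangles of size $\operatorname{lcm}(a,a')\times\operatorname{lcm}(b,b')$. In local coordinates on one tile, telescoping gives
$$F(i,j)=F(0,0)+\sum_{0<u\le i}\gamma_u+\sum_{0<v\le j}\gamma'_v+\sum_{0<u\le i,\ 0<v\le j}\gamma_{uv}.$$
Here $\gamma_u$ and $\gamma'_v$ are first differences, and $\gamma_{uv}$ is the mixed difference on rows $u-1,u$ and columns $v-1,v$.

By (A.1) and its transpose, a nonzero term requires $u$ to be a multiple of $a$ or $a'$, and $v$ to be a multiple of $b$ or $b'$. Inside a tile, no $u>0$ is a multiple of both $a$ and $a'$. If $a\mid u$, then rows $u-1,u$ share an $a'$-interval, and (A.2) gives $\gamma_{uv}=0$ unless $b\mid v$. Similarly, if $a'\mid u$, then $\gamma_{uv}=0$ unless $b'\mid v$.

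As a function of $(i,j)$, every remaining term is therefore constant on the blocks of $c$ or on the blocks of $c'$. Hence $F=f_1-f_1'$, with $f_1$ constant on the former and $f_1'$ on the latter.

Pick $x\in S$, and put $\mathcal U=\{f_1=f_1(x)\}$ and $\mathcal U'=\{f_1'=f_1(x)\}$. Then $x\in\mathcal U\triangle\,\mathcal U'\subset S$, so $|S|\ge\Gamma$. This proves the claim.

Now let $\tau\ge C\log N/\Gamma$. By Lemma 2, one of the fits $Z_c$ equals $X$ with probability at least $0.99$. Each fit different from $X$ agrees with the third sample with probability at most $e^{-\tau\Gamma/96}$, and there are at most $N$ fits. Returning a fit that agrees with the third sample thus recovers $X$ with probability at least $0.9$. ∎

## C Proof of Theorem 3

Let $i$ index the $n_1=pq$ blocks of the configuration $(p,q)$. Cut each block into four quarters, indexed by the row half $j\in\{1,2\}$ and the column half $k\in\{1,2\}$. Let $l$ index the $n_4=N/(4pq)\ge2$ positions in a quarter. Then (2) holds. Label the halves so that $x=(i_0,1,2,l_0)$.

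Set $G_i=I_2$ for $i\ne i_0$ and $H_l=I_2$ for $l\ne l_0$, and let
$$G_{i_0}=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad H_{l_0}=\begin{pmatrix}0&\theta\\0&0\end{pmatrix}.$$
Define
$$X(i,j,k,l)=(G_iH_l)_{jk},\qquad X'(i,j,k,l)=(H_lG_i)_{jk}.$$
The matrices $G_i$ and $H_l$ commute unless $(i,l)=(i_0,l_0)$. In that case the two products are $H_{l_0}$ and $-H_{l_0}$. So $X$ and $X'$ differ exactly as stated.

An entry of $\mathcal R_c[X]$ is the inner product of row $j$ of $G_i$ and column $k$ of $H_l$. An entry of $\mathcal R_{c'}[X']$ is the inner product of column $k$ of $G_i$ and row $j$ of $H_l$. Both rearranged matrices thus have the form $M_1M_2^T$, with $M_1$ of size $2n_1\times2$ and $M_2$ of size $2n_4\times2$.

All rows of $M_1$ and $M_2$ have norm at most one. Also $M_1^TM_1=n_1I_2$, and $M_2^TM_2$ has eigenvalues $n_4-1$ and $n_4-1+\theta^2$. Hence the rank is two and the squared singular values lie in $[N/8,N/4]$. The squared row norms of $U$ and $V$ are at most $1/n_1$ and $1/(n_4-1)\le2/n_4$. Definition 2 therefore holds with $\mu=3$.

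For $\theta=1$ the two sample laws are at total variation distance at most $\tau$. For $\sigma>0$ and $\theta=\min\{1,\sigma/2\}$, their Kullback–Leibler divergence is at most $1/2$. The testing bound gives both consequences. ∎

## D Proof of Theorem 4

**Part (i).** Let $X\in\mathcal I_r(c)$, $X'\in\mathcal I_r(c')$ and $D=X-X'$. Call a row or column of $\mathcal R_c$ or $\mathcal R_{c'}$ a *line*. Let $\eta$ be the largest root mean square of $D$ on a line. We show that
$$\|D\|_{\max}\le C\eta.\tag{D.1}$$

This suffices. Every line has at least $L$ positions. On a line attaining $\eta$, (D.1) forces a fraction at least $3/(4C^2)$ of the entries to satisfy $|D|\ge\eta/2$. So $\mathcal I_r(\mathcal S)$ is $(L/C_1,C_1)$-separated. Project each given estimator onto the compact set $\mathcal I_r(c)$ in $\|\cdot\|_{\max}$, which at most doubles its error. Then apply Lemma 3 with an independent sample and $n\le(1+\log_2N)^2$.

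*Case 1: $c$ and $c'$ do not cross.* One of the four groups is empty. By (2), one side of $\mathcal R_c$ and one side of $\mathcal R_{c'}$ are then indexed by two different single groups.

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the corresponding singular spaces of $X$ and $X'$. They act on different indices, so they commute. Since $(I-\Pi)X=0$ and $(I-\Pi')X'=0$, we get $(I-\Pi)(I-\Pi')D=0$, that is,
$$D=\Pi D+\Pi'D-\Pi\Pi'D.$$
By incoherence and the Cauchy–Schwarz inequality, $\|\Pi y\|_{\max}\le\mu\operatorname{rms}(y)$ for every vector $y$, and likewise for $\Pi'$. Hence $\|D\|_{\max}\le(2\mu+\mu^2)\eta$.

*Case 2: $r=1$.* Write
$$X=\lambda A(i,j)B(k,l),\qquad X'=\lambda'A'(i,k)B'(j,l).$$
Here $\lambda,\lambda'\in[1/\mu,\mu]$, and each factor has root mean square one and entries bounded by $\mu$. In particular $\eta\le2\mu^3$.

Regard $A$ and $B$ as $n_1\times n_2$ and $n_3\times n_4$ matrices. Let $s_A=\|A\|_S/\|A\|_F$ and define $s_B$ likewise. The matrix $\mathcal R_{c'}[X]=\lambda A\otimes B$ is within $\eta$ in root mean square of a rank one matrix. By the Eckart–Young theorem, $\lambda^2(1-s_A^2s_B^2)\le\eta^2$.

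It follows that there are $\beta(k)$ and $\beta'(l)$ of root mean square one with $\operatorname{rms}(B-\beta\beta'^T)\le\sqrt2\mu\eta$. Writing $\mathbb E$ for uniform averages, we obtain for every $(i,j)$
$$\lambda A(i,j)=\mathbb E_{k,l}[XB]=\mathbb E_{k,l}[X'\beta\beta']+O(\eta)=\lambda'\,\mathbb E_k[A'(i,k)\beta(k)]\ \mathbb E_l[B'(j,l)\beta'(l)]+O(\eta).$$
So $A$ is entrywise within $O(\eta)$ of a product of bounded functions of $i$ and of $j$. The same argument applies to $B$. Hence $\|X-X_0\|_{\max}\le C\eta$ for a bounded product $X_0$ of four functions of one index each.

Both $X_0$ and $X'$ have K-rank at most one under $c'$. Their difference $D_0$ has root mean square $O(\eta)$ on every line. Subtracting their vanishing $2\times2$ minors on rows $y,y'$ and columns $z,z'$ of $\mathcal R_{c'}$ gives
$$|D_0(y,z)|\,|X'(y',z')|\le C\big(|D_0(y',z')|+|D_0(y,z')|+|D_0(y',z)|\big).$$
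Taking the root mean square over $(y',z')$ yields $\lambda'|D_0(y,z)|\le C\eta$. This proves (D.1).

**Part (ii).** The products $n_1n_2$, $n_1n_3$, $n_2n_4$ and $n_3n_4$ are all at least $L\ge16$. So either $n_1,n_4\ge4$ or $n_2,n_3\ge4$. Exchanging $i$ with $j$ and $k$ with $l$ preserves (2) up to a transposition. We may therefore assume $n_1,n_4\ge4$. Let the prescribed position be $(i_0,j_0,k_0,l_0)$.

We construct two tensor trains (Oseledets, 2011) that have the same cores in different orders. Let
$$Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad W=\begin{pmatrix}0&1\\1&0\end{pmatrix},$$
and define the $4\times4$ matrices
$$S=\begin{pmatrix}Z&0\\0&Z\end{pmatrix},\quad T=\begin{pmatrix}Z&0\\0&-Z\end{pmatrix},\quad G=\begin{pmatrix}I&-W\\0&0\end{pmatrix},\quad H=\begin{pmatrix}I&I\\0&0\end{pmatrix}.$$
Put $\xi=(1,1,0,0)^T$ and $\zeta=(0,0,1,1)^T$. Using $ZW=-WZ$, one checks that
$$ST=TS,\qquad SH=HS,\qquad GT=TG,\qquad GH-HG=\xi\zeta^T.\tag{D.2}$$

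Choose the cores as follows.

* $G_{j_0}=G+S$, and the other $G_j$ alternate between $I$ and $S$, starting with $I$.
* $H_{k_0}=H+T$, and the other $H_k$ alternate between $I$ and $T$, starting with $I$.
* $u_{i_0}=\xi$, and the other $u_i$ cycle through a fixed integer basis of $\xi^\perp$.
* $v_{l_0}=\zeta$, and the other $v_l$ cycle through a fixed integer basis of $\zeta^\perp$.

Define
$$X(i,j,k,l)=u_i^TG_jH_kv_l,\qquad X'(i,j,k,l)=u_i^TH_kG_jv_l.$$
These have K-rank at most four under $c$ and $c'$ respectively. By (D.2), $X-X'$ vanishes unless $(j,k)=(j_0,k_0)$, where it equals $(u_i^T\xi)(\zeta^Tv_l)$. It is therefore $4$ at the prescribed position and zero elsewhere.

It remains to verify Definition 2. Put $G^+=S$ if $n_2\ge3$, and $G^+=G+S$ if $n_2=2$. Define $H^+\in\{T,H+T\}$ in the same way from $n_3$. Each of $I$ and $G^+$ occurs for at least a quarter of the values of $j$. Each of $I$ and $H^+$ occurs for at least a quarter of the values of $k$. Each basis vector occurs for at least a sixth of the values of $i$ or $l$.

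For $R\in\{S,\,T,\,G+S,\,H+T\}$ we have
$$R\xi\in\{(1,-1,0,0)^T,\ (2,0,0,0)^T\},\qquad R^T\zeta=\pm(0,0,1,-1)^T.$$
So $\xi$ is not an eigenvector of $R$, and $\zeta$ is not an eigenvector of $R^T$. Equivalently,
$$\xi^\perp+R^T\xi^\perp=\zeta^\perp+R\,\zeta^\perp=\mathbb R^4.$$

Let $M$, of size $d_1\times d_2$, be either $\mathcal R_c[X]$ or $\mathcal R_{c'}[X']$. By the last display, $M$ has rank four. It also has four independent rows, each repeated at least $d_1/24$ times, and four independent columns, each repeated at least $d_2/24$ times.

The $4\times4$ submatrix on these rows and columns is nonsingular and has bounded integer entries. Its least singular value is therefore at least an absolute constant. Counting the repetitions, the fourth singular value of $M$ is at least $\sqrt N/C$.

The entries of $M$ are bounded, so its largest singular value is at most $C\sqrt N$. Each row of $U=MV\Sigma^{-1}$ then has norm at most $C\sqrt{d_2/N}=C/\sqrt{d_1}$, and similarly for $V$. All these constants are absolute. Thus $X\in\mathcal I_4(c)$ and $X'\in\mathcal I_4(c')$ once $\mu$ exceeds an absolute constant. The testing bound completes the proof. ∎
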